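# On barren plateaus and particle conservation in variational quantum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the blocks of a checkerboard circuit are local 2-designs, the gradient of a local cost function decays exponentially with depth. Blocks that conserve the number of particles are not designs, and we show that they obey a different law. For a ring of $n$ qubits, a random basis state as input and any depth $d\le n^2$, the total gradient variance in layer $s$ is of order $s^{-3/2}(d+1-s)^{-3/2}$, up to logarithmic factors. The gradient is confined to a diffusive cone, much narrower than the causal cone. The main step is a proof that the cost function is, to any inverse-polynomial accuracy, a sum of terms that each depend on polylogarithmically many blocks. This also gives a quasi-polynomial classical algorithm for the cost function and its gradient.

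## I. Introduction

A variational quantum algorithm minimizes an energy over the parameters of a quantum circuit. Gradient methods stall if the derivatives at a typical point are exponentially small, a situation known as a barren plateau [1]. Whether this happens depends on the depth of the circuit and on the locality of the cost function [2].

Uvarov and Biamonte [3] bounded the gradient variance from below in terms of the causal cones of the Pauli strings in the Hamiltonian. They assumed that each block is a local 2-design, and measured how far five common blocks are from that assumption. The number-conserving block of quantum chemistry [4] was the only one that failed to be even a 1-design. Later and sharper bounds [5–7] also rely on gates that randomize individual qubits, which no number-conserving circuit contains.

For symmetric circuits, the Lie-algebraic theory describes the limit of large depth [8, 9]. At a fixed density of particles that limit is a barren plateau [10]. However, the approach to it is at least as slow as diffusion [11, 12]. On a ring, these results do not describe the depths below $n^2$.

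Here we determine the gradient in that whole range. It turns out that (i) the decay with depth is a power law, whose exponents we find, and (ii) the cost function has low degree as a function of the blocks.

The second statement makes rigorous a picture from the theory of transport. In that picture a conserved operator slowly emits non-conserved operators, which grow and rarely return [13, 14]. Von Keyserlingk, Pollmann and Rakovszky [15] argued that this small backflow allows classical simulation in quasi-polynomial time. Suchsland et al. [16] recently approximated charge correlators of individual circuits by an expansion in clusters of gates. We know of no earlier proof that such an expansion reaches every inverse-polynomial accuracy at polylogarithmic order. The known guarantee for noiseless random circuits [17] requires invariance under single-qubit rotations.

The rest of this section fixes the notation and states the results. Section II turns second moments into probabilities of a random process. Section III proves the low-degree property, and Section IV derives the power law from it. Section V lists open questions.

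### A. Basic definitions and notation

The qubits form a ring of even length $n\ge6$. A *bond* is a pair of neighboring qubits. The space of a bond is $V_0\oplus V_1\oplus V_2$, where $V_a$ is spanned by the strings with $a$ particles.

**Definition 1 (Block).** Let $\mathbb G=U(1)\times U(2)\times U(1)$ be the group of number-conserving two-qubit gates. A block is
$$G=G_A\,e^{-i\theta F}G_B,\qquad F=\tfrac12(X\otimes X+Y\otimes Y).$$
Here $G_A,G_B$ are Haar-distributed on $\mathbb G$, $\theta$ is uniform on $[0,2\pi)$, and all three are independent.

Only second moments enter, so $G_A$ and $G_B$ may instead be drawn from a 2-design for $\mathbb G$.

**Definition 2 (Ansatz).** The checkerboard ansatz is $U=L_1L_2\cdots L_d$. The layers $L_s$ consist of independent blocks and alternate between even and odd bonds. Layers are numbered from the measurement, and $\bar s=d+1-s$ is the number counted from the input. The cost function is
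$$E=\langle x|U^\dagger HU|x\rangle ,$$
and $\partial_gE$ is its derivative with respect to the angle of block $g$.

The bits of $x$ are independent and equal to $1$ with probability $q\in(0,1)$. We write $\mu$ both for this law and for the corresponding diagonal density matrix, which commutes with every block. Averages are over $x$ and the blocks unless stated otherwise. For each $x$ the derivative has mean zero, so $\operatorname{Var}\partial_gE$ is the usual gradient variance averaged over inputs.

**Definition 3 (Block expansion).** There is a unique decomposition $E=\sum_\omega E_\omega$ over sets $\omega$ of blocks in which $E_\omega$ depends only on $x$ and the blocks in $\omega$, and has mean zero in each of those blocks. This is the Hoeffding, or Efron–Stein, decomposition [18]. Its terms are orthogonal. We put $E^{\le k}=\sum_{|\omega|\le k}E_\omega$.

The letters $c,C$ denote positive constants that do not depend on $n$, $d$ or $s$.

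### B. Barren plateaus

For local 2-designs, distinct Pauli strings contribute independently to the variance [3]. On a ring, the contribution of a local string decays exponentially in $d$ until it is exponentially small in $n$ [5]. A barren plateau therefore appears just above logarithmic depth.

The first of these facts fails at once for number-conserving blocks. Each $Z_j$ has a nonzero gradient, while $\sum_jZ_j$ has none. The second fails as well.

### C. Statement of main results

**Theorem 1.** *Fix $q$ and a Hermitian operator $H$ on $r$ consecutive qubits with $\|H\|\le1$. Let $d\le n^2$, and let $\mathcal V_s$ be the sum of $\operatorname{Var}\partial_gE$ over the blocks of layer $s$.*

1. *For every $s$,*
$$\mathcal V_s\le C(\log 2d)^{C}\,(s\bar s)^{-3/2}.$$
2. *If $\frac{\partial}{\partial q}\operatorname{Tr}(\mu H)\ne0$, there is a constant $s_0$ such that, for every $s\ge s_0$,*
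$$\mathcal V_s\ge c\,(s\bar s)^{-3/2}.$$
*For $H=Z_j$ one can take $s_0=1$.*
3. *For every $A>0$ there is $C$ such that $\operatorname{Var}\partial_gE\le Cd^{-A}$ whenever $g$ lies in layer $s$ at distance more than $C\sqrt s\,(\log 2d)^C$ from the support of $H$.*

Under the condition of part 2, summing over layers gives $\mathbb E\|\nabla E\|^2=d^{-3/2+o(1)}$. Thus there is no barren plateau up to depth $n^2$, although the causal cone covers the ring at depth about $n/2$. Part 2 is elementary. Parts 1 and 3 rest on the following theorem, which needs no locality of $H$.

**Theorem 2.** *There are constants $c,C$, depending only on $q$, such that for every Hermitian $H$ with $\|H\|\le1$, every $d\le n^2$ and every $k\ge1$,*
$$\mathbb E\,|E-E^{\le k}|^2\le C\,nd\,\exp\!\big(-c\,k^{1/300}\big).$$

We have not optimized the exponent.

**Corollary 1.** *Suppose also that $H$ is a combination of Pauli strings of bounded weight. Given $x$ and the blocks, a classical algorithm computes $E$ and every $\partial_gE$ with mean squared error at most $\varepsilon$ in time $\exp\big(O(\log^{C}(n/\varepsilon))\big)$.*

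## II. Preliminaries

### A. Idea of the proof

We treat the Heisenberg-evolved observable as a state vector and ask, at each block, whether the block changes it. If it does, we call the block *excited*. The weight $\mathbb EE_\omega^2$ is then the probability that exactly the blocks of $\omega$ are excited and that the observable ends up diagonal. The set $\omega$ is an analog of the spectral sample in percolation [19].

We prove three facts about this process.

* An excitation is soon followed by another one nearby.
* After a layer with many excitations, the observable is very unlikely to end up diagonal.
* An excitation has an appreciable chance of producing such a crowded layer.

The third fact is the main difficulty. We adapt the entropy method of hydrodynamic limits [20] to the space of operators. A state with few excitations has little entropy, so it can produce little entropy and must be almost invariant under short circuits. But a suitable short circuit turns one excitation into many.

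Together, these facts show that the relevant sets $\omega$ are small. A small set leaves long stretches of layers with no excitation, and the probabilities of those stretches give the power law.

### B. The excitation process

Let $\mathcal K$ be the space of $2^n\times2^n$ matrices with the Hilbert–Schmidt inner product. It is a tensor product of $n$ four-dimensional spaces. A gate acts on it by the unitary map $\mathrm{Ad}_GO=G^\dagger OG$.

For a bond $e$, let $W_e=\mathrm{Ad}_{\rm SWAP}$. Let $\Delta_e$ erase the entries that are off-diagonal on $e$, and let $\Delta$ erase all off-diagonal entries. The average of $\mathrm{Ad}_G$ is the orthogonal projection
$$A_e=\tfrac12(1+W_e)\Delta_e .$$
With $Q_e=1-A_e$, every $G\in\mathbb G$ satisfies
$$\mathrm{Ad}_G=A_e+\mathrm{Ad}_GQ_e,\qquad \|(\mathrm{Ad}_G-1)O\|\le2\|Q_eO\|. \tag{1}$$
We also write $A_g,Q_g$ when the block $g$ sits on $e$.

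Start from the vector $O_0=H\sqrt\mu$, whose norm is at most one. For $s=1,\dots,d$, measure the projections $Q_g$ of layer $s$ and then apply its random blocks. Finally, measure $\Delta$. We use the following terms.

* A block is *excited* if its outcome is $1$, and $\omega$ is the set of excited blocks.
* $N_s$ is the number of excited blocks in layer $s$. The layer is *quiet* if $N_s=0$ and *excited* otherwise.
* $\mathcal R$ is the event that the last outcome is $1$.

Let $\mathbb P$ be the resulting measure, of total mass $\|O_0\|^2\le1$.

The unnormalized vector $O_\omega$ is obtained by applying $\mathrm{Ad}_GQ_g$ for $g\in\omega$ and $A_g$ for $g\notin\omega$. It equals $H_\omega\sqrt\mu$, where $H_\omega$ is obtained from $H$ in the same way. Since $\mathbb E\,\mathrm{Ad}_GQ_g=0$, we have $\langle x|H_\omega|x\rangle=E_\omega$. Therefore
$$\mathbb EE_\omega^2=\mathbb E\|\Delta O_\omega\|^2=\mathbb P(\omega,\mathcal R). \tag{2}$$
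The cost is a trigonometric polynomial of degree at most two in each angle. By Parseval's identity, $\operatorname{Var}\partial_gE$ is at most four times the mean variance of $E$ in that angle. Hence
$$\operatorname{Var}\partial_gE\le4\sum_{\omega\ni g}\mathbb EE_\omega^2=4\,\mathbb P(g\in\omega,\mathcal R). \tag{3}$$

Given the outcomes so far, and averaged over the blocks, the process is described by a density operator $\Sigma$ on $\mathcal K$. If the outcome at $g$ is ignored, then $\Sigma$ evolves by the twirl
$$\mathcal T_g(\Sigma)=\mathbb E\,\mathrm{Ad}_G\,\Sigma\,\mathrm{Ad}_G^*,$$
because the cross terms from (1) have mean zero.

The matrix units $|a\rangle\langle b|$ form an orthonormal basis of $\mathcal K$. We call $p=a-b\in\{0,\pm1\}^n$ the *pattern* and $b$ the *right string*. If all outcomes are ignored, the state is a mixture of vectors $O=H'\sqrt\mu$ with $\|H'\|\le1$. These satisfy $O^\dagger O\le\mu$. So at every time and for every set $B$ of strings,
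$$\text{the weight of }\{b\in B\}\text{ in the unconditioned state is at most }\mu(B). \tag{4}$$

### C. Quiet layers

A quiet layer acts as the projection $\prod_gA_g$. Write $P_\tau$ for a product of $\tau$ consecutive layer projections. If $\Pi$ is the first of them and $\Pi'$ is the projection of the other parity, then
$$P_\tau^*P_\tau=M^{\tau-1},\qquad M=\Pi\,\Pi'\,\Pi,\qquad M^0:=\Pi. \tag{5}$$

**Lemma 1.** *For $\tau\ge2$ and $\|\phi\|\le1$, we have $\sum_e\|Q_eP_\tau\phi\|^2\le4/(\tau-1)$.*

*Proof.* We use the argument of the detectability lemma [21]. Put $\xi=P_{\tau-1}\phi$. Let $A_1,\dots,A_m$ be the projections of the last layer, and let $\delta_i=\|Q_iA_{i-1}\cdots A_1\xi\|$. By (5),
$$\sum_i\delta_i^2=\|\xi\|^2-\|P_\tau\phi\|^2\le\|M^{\tau-2}(1-M)\|\le\frac1{\tau-1}.$$
The bonds of the last layer contribute zero to the sum in the lemma. Any other bond $e$ satisfies $Q_e\xi=0$, and $Q_e$ commutes with all the $A_i$ except its two neighbors $i,j$. Moving $Q_e$ through the product gives $\|Q_eP_\tau\phi\|\le\delta_i+\delta_j$. Now square and sum. ∎

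The *cone* of a block consists of the blocks in later-numbered layers that can be reached from it through a chain of overlapping blocks in successive layers.

**Proposition 1.** *Condition on any history that ends with a layer containing an excited block $g$. For $\tau\ge1$:*

1. *the first $\tau$ layers of the cone of $g$ contain no excited block with probability at most $C/\tau$;*
2. *the next $\tau$ layers are all quiet with probability at most $C\tau^{-3/2}$.*

*Proof.* The state is supported in the range of $Q_g$. The twirls outside the cone can be applied first, and they do not touch the qubits of $g$. So the two probabilities are at most $\|P^\triangle_\tau Q_g\|^2$ and $\|P_\tau Q_g\|^2$, where $P^\triangle_\tau$ is the product of the projections $A_e$ in the cone.

Each of these products erases the off-diagonal entries on the qubits it touches and then applies $\mathbb E\pi$. Here $\pi$ is the random permutation obtained by replacing each block by a swap with probability $1/2$.

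Mark the two qubits of $g$ and follow them to their final positions $y,y'$. If they ever enter the same block, averaging over that block gives $(1+W)(1-W)=0$. Let $\mathcal D$ be the event that they never do. Then
$$\mathbb E\,\pi(1-W_g)=\mathbb E\big[1_{\mathcal D}\,(1-W_{yy'})\,\pi\big], \tag{6}$$
where $W_{yy'}$ transposes $y$ and $y'$.

Until they meet, the marks perform independent random walks. Half the distance between their blocks, measured along the arc that initially contains $g$, is a lazy simple random walk $Z$ started at $1$. On $\mathcal D$ it avoids $0$. After $m$ layers we therefore have
$$\Pr(\mathcal D)\le Cm^{-1/2},\qquad\mathbb E[Z1_{\mathcal D}]\le1 .$$
By (6), $\|P^\triangle_\tau Q_g\|\le\Pr(\mathcal D)$, which proves part 1.

For part 2 we may assume $\tau\ge4$. Write $P_\tau=P''P'$, where $P'$ contains the first $m=\lfloor\tau/2\rfloor$ layers. Put $\xi=(P'')^*\phi$ for a unit vector $\phi$. The arc between $y$ and $y'$ has at most $3Z$ bonds, and $W_{yy'}$ is a product of swaps that uses each of them at most twice. By (1), the Cauchy–Schwarz inequality and Lemma 1,
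$$\|(1-W_{yy'})\xi\|\le4\sum_{e\in\text{arc}}\|Q_e\xi\|\le C\sqrt{Z/\tau}.$$
Applying the adjoint of (6) to $P'$ gives
$$\|(P_\tau Q_g)^*\phi\|\le C\tau^{-1/2}\,\mathbb E[\sqrt Z\,1_{\mathcal D}]\le C\tau^{-1/2}\Pr(\mathcal D)^{1/2}\le C\tau^{-3/4}.\qquad∎$$

### D. Crowded layers

The next statement replaces the bound $(2/3)^{\text{weight}}$ for locally scrambled Pauli strings [22].

**Proposition 2.** *For every layer $s$ and every $K\ge1$, we have $\mathbb P(N_s>K,\mathcal R)\le Cne^{-c\sqrt K}$.*

*Proof.* On one bond, the range of $Q_g$ splits into seven inequivalent irreducible representations of $\mathbb G$. Six are the spaces of maps $V_b\to V_a$ with $a\ne b$. The seventh is the space of traceless maps $V_1\to V_1$.

Refine the measurement so that it records which of these occurs, and measure the pattern after each layer. The twirl already destroys the corresponding coherences, so the law of $(\omega,\mathcal R)$ is unchanged. Call an excited block *active* if $a=1$ or $b=1$. We first show that
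$$\mathbb P(\text{layer }s\text{ has at least }m\text{ active blocks},\ \mathcal R)\le2\,(2/3)^{m/2}. \tag{7}$$

Fix $x$ and the other layers. Let $H'$ be $H$ evolved through $s-1$ layers, and let $\psi=L_{s+1}\cdots L_d|x\rangle$. Let $Y$ be the component of $H'$ for one refined outcome of layer $s$. That outcome contributes $\mathbb E|\langle\psi|L_s^\dagger YL_s|\psi\rangle|^2$.

Let $J$ be the set of its active blocks with $a=1$. Suppose that $m_1$ of them have $b\ne1$ and $m_2$ have $b=1$. Absorb the blocks outside $J$ into $Y$, and write $Y=\sum_if_i\otimes Y_i$. Each $f_i$ is a product of matrix units on the first kind of bond and Pauli matrices of $V_1$ on the second kind. There are $D=2^{m_1}3^{m_2}$ of them, and all $f_i^\dagger f_i$ equal the same projection $\Pi_J$.

Put $\phi_i=(\Pi_J\otimes Y_i)\psi$. Schur orthogonality for the blocks in $J$ gives
$$\mathbb E|\langle\psi|\mathrm{Ad}(Y)|\psi\rangle|^2=\frac1D\sum_{i,j}|\langle\psi|f_j|\phi_i\rangle|^2,\qquad \mathbb E\langle\psi|\mathrm{Ad}(Y^\dagger Y)|\psi\rangle=\sum_i\|\phi_i\|^2 .$$
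Adding the identity to the three Pauli matrices shows that
$$\sum_jf_j|\phi\rangle\langle\phi|f_j^\dagger\le2^{m_2}\,1\otimes\operatorname{Tr}_J|\phi\rangle\langle\phi|\le2^{m_2}\|\phi\|^2 .$$
So the first average is at most $(2/3)^{|J|}$ times the second. The same argument for $Y^\dagger$ counts the active blocks with $b=1$, and one of the two counts is at least $m/2$. Finally, the averages of $\mathrm{Ad}(Y^\dagger Y)$ over the layer sum, over all outcomes, to the average of $\mathrm{Ad}(H'^2)\le1$. The same holds for $YY^\dagger$. This proves (7).

Now suppose that $N_s>K$ and that layer $s$ has at most $K/2$ active blocks. An excited block that is not active carries the pattern $(+,+)$ or $(-,-)$. So the pattern after layer $s$ has at least $K$ nonzero entries. For $s=d$ this is incompatible with $\mathcal R$.

For $s<d$, split the nonzero entries into maximal runs of equal sign. The right string is constant on a run. By (4), a run of length at least $\sqrt K$ has probability at most $2ne^{-c\sqrt K}$. Otherwise there are at least $\sqrt K$ runs, and hence at least $\sqrt K$ bonds on which the pattern takes two different values. A block on such a bond is active. Thus layer $s$ or layer $s+1$ has at least $\sqrt K/2$ active blocks, and (7) applies. ∎

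## III. Proof of Theorem 2

Fix an integer $K\ge1$, and call a layer *crowded* if it has more than $K$ excited blocks. Put
$$\ell=\Big\lceil\frac{2K+2}{q(1-q)}\Big\rceil,\qquad T=\lceil C_0K^{48}\rceil,$$
where $C_0$ is a large constant depending on $q$.

Call a string *bad* if some interval of $2\ell$ qubits, cut into $\ell$ bonds, has fewer than $2K+2$ bonds with exactly one particle. By the Chernoff bound,
$$\mu(\text{bad})\le ne^{-K/2}. \tag{8}$$

### A. Growth of one excitation

**Lemma 2.** *Let $n\ge10T$. Condition on a history that ends with a layer containing an excited block $g$, and suppose that at least $T+1$ layers remain. Let $\Sigma_t$ be the normalized state after $t$ further layers, with their outcomes ignored. Let $\eta_t$ be the probability that the $t$-th of these layers is crowded, and let $\beta_t$ be the weight of bad right strings in $\Sigma_t$. Then*
$$\sum_{t=1}^{T+1}(\eta_t+\beta_t)\ge\frac1T .$$

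*Proof.* Suppose that the sum is smaller than $1/T$. Place $g$ on the qubits $0,1$, and count layers from $g$. Each layer has $3T$ blocks inside $[-3T,3T]$. The expected number of excited ones is therefore at most $K+3\le4K$.

For a bond of layer $t$ or $t+1$, the number $\operatorname{Tr}(Q_e\Sigma_t)$ is the probability that its block is excited. Hence
$$\sum_{e\subset[-3T,3T]}\operatorname{Tr}(Q_e\Sigma_t)\le8K\qquad(1\le t\le T). \tag{9}$$
By averaging, each of $[-3T,-2T]$ and $[2T,3T]$ contains a bond whose expected number of excitations in layers $1,\dots,T$ is at most $4K$. Cut the ring at these two bonds. Let $\Lambda$ be the arc containing $g$, and let $\rho_t$ be the reduced state of $\Sigma_t$ on $\Lambda$. We write $S$ for the von Neumann entropy.

**Step 1: excitations recur.** Let $y_t$ be the probability that the cone of $g$ has an excited block in layer $t$. Put $g_0=g$, and let $g_{i+1}$ be the first excited block in the cone of $g_i$, with ties broken by a fixed rule.

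By Proposition 1, each waiting time exceeds $\tau$ with conditional probability at most $C/\tau$. Truncated at $T$, it has mean at most $C\log T$. By Markov's inequality, the first $\lfloor cT/\log T\rfloor$ of these blocks lie before layer $T$ with probability at least $1/2$. They lie in distinct layers, so
$$\sum_{t=1}^{T-1}y_t\ge\frac{cT}{\log T}. \tag{10}$$

**Step 2: the entropy is small.** Let $I\subset\Lambda$ be an interval of $m\ge2$ qubits. Let $A_I$ be the projection onto the operators on $I$ that are diagonal and permutation invariant. Its rank is $m+1$.

This projection is the average of $\mathrm{Ad}_V$ over the group generated by swaps and $Z$ gates in $I$. Each such $V$ is a product of at most $m^2$ gates from $\mathbb G$. By (1), $\|(1-A_I)\phi\|\le2m^2\max_{e\subset I}\|Q_e\phi\|$, so
$$1-A_I\le4m^4\sum_{e\subset I}Q_e .$$
If $\Sigma_T$ has weight $w_I$ outside the range of $A_I$, then its entropy on $I$ is at most $\log2+\log(m+1)+w_I\,m\log4$.

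Cut $\Lambda$ into intervals of length comparable to $T^{1/6}$. Subadditivity and (9) give
$$S(\rho_T)\le CT^{5/6}\log T+CKT^{5/6}\le CKT^{5/6}\log T. \tag{11}$$

**Step 3: the state is almost invariant.** Let $\mathcal T_t$ be the twirl over the blocks of layer $t$ inside $\Lambda$, and put $\varepsilon_t=\|\rho_t-\mathcal T_{t+1}\rho_t\|_1$. For a group average, the gain in entropy equals the relative entropy between input and output. Pinsker's inequality gives
$$S(\mathcal T_{t+1}\rho_t)-S(\rho_t)\ge\varepsilon_t^2/2 .$$

It remains to account for the blocks on the two cuts. Suppose that such a block is excited with probability $u$. By (1), its twirl moves the state by at most $4\sqrt u$ in trace norm. It touches only one site $j$ of $\Lambda$, so it changes $S(\Lambda)$ only through the conditional entropy $S(j\,|\,\Lambda\setminus j)$.

By the Alicki–Fannes inequality [23], two states at trace distance $\delta$ have conditional entropies of a four-dimensional system that differ by at most $C\sqrt\delta$, whatever the size of the conditioning system. The change is therefore at most $Cu^{1/4}$. By the choice of the cuts and Hölder's inequality, these changes sum to at most $CK^{1/4}T^{3/4}$.

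Since $S(\rho_0)\ge0$, the bound (11) yields $\sum_{t<T}\varepsilon_t^2\le CKT^{5/6}\log T$. Thus
$$\sum_{t=1}^{T-1}\varepsilon_t\le CK^{1/2}T^{11/12}(\log T)^{1/2}. \tag{12}$$

For $t\ge1$, the state $\rho_t$ is exactly invariant under gates from $\mathbb G$ on the bonds of layer $t$ inside $\Lambda$. A layer of gates on the other bonds moves it by at most $2\varepsilon_t$. So a number-conserving circuit of $m$ layers inside $\Lambda$ moves $\rho_t$ by at most $2m\varepsilon_t$.

**Step 4: a short circuit creates a crowd.** Fix $1\le t<T$. The twirl of the projection $\Delta_e$ is at most $1-\frac23Q_e$. Indeed, among the seven excited representations only the traceless maps on $V_1$ contain a diagonal operator, and they have dimension three. Hence the pattern in $\rho_t$ is nonzero somewhere in $[-T,T+1]$ with probability at least $\frac23y_t$.

Cover this interval by disjoint windows inside $\Lambda$, each made of $\ell$ consecutive bonds of layer $t+1$. Apply a controlled-$Z$ gate to each pair of qubits in the same window, independently with probability $1/2$. Using swaps, and treating the windows in parallel, this is a number-conserving circuit of at most $C\ell^3$ layers. Then measure the projections $Q_e$ of layer $t+1$ in the windows.

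The pattern commutes with this circuit and with this measurement. So do the particle numbers of the right string on the measured bonds. We may therefore measure both first. With probability at least $\frac23y_t-\beta_t$, some window contains a site $i$ with $p_i\ne0$ and at least $2K+2$ bonds on which the right string has one particle.

Consider one of these bonds.

* If the pattern is nonzero on the bond, it is certainly excited.
* Otherwise its local space is spanned by $|01\rangle\langle01|\pm|10\rangle\langle10|$. The sum is unexcited and the difference is excited. Let $j$ be the left qubit of the bond. The controlled-$Z$ gate on $i,j$ multiplies $|a\rangle\langle b|$ by $(-1)^{b_j}$. It exchanges the two vectors up to sign and does not affect the outcomes on other bonds.

The outcomes on bonds of the second kind are thus independent fair bits. So more than $K$ bonds are excited with conditional probability at least $1/2$. Without the circuit, this event has probability at most $\eta_{t+1}$. By Step 3,
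$$\tfrac13y_t-\tfrac12\beta_t\le\eta_{t+1}+C\ell^3\varepsilon_t .$$

Summing over $t$ and using (10) and (12), we obtain
$$\frac{cT}{\log T}\le\frac1T+CK^{7/2}\,T^{11/12}(\log T)^{1/2}.$$
Since $K^{7/2}\le T^{7/96}$ and $7/96<1/12$, this is false when $C_0$ is large. ∎

### B. Counting the excitations

We show that
$$\mathbb P\big(|\omega|>1000K^2T^3,\ \mathcal R\big)\le Cnd\,e^{-c\sqrt K}. \tag{13}$$
If $n<10T$, the circuit has fewer than $n^3<1000T^3$ blocks and there is nothing to prove. Assume $n\ge10T$.

Let $\sigma_1$ be the first excited layer, and let $\sigma_{i+1}$ be the first excited layer after layer $\sigma_i+T+1$. Let $\mathcal A_i$ be the event that $\sigma_i$ exists and no layer up to $\sigma_i$ is crowded.

Condition on a history in $\mathcal A_i$ that ends at $\sigma_i$. If fewer than $T+1$ layers remain, then $\mathcal A_{i+1}$ fails. Otherwise, by Lemma 2, one of the next $T+1$ layers is crowded with probability at least $1/(2T^2)-\sum_t\beta_t$.

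These histories are disjoint. At any fixed layer, their unnormalized states therefore sum to at most the unconditioned state. By (4) and (8), the terms $\beta_t$ contribute at most $nd\,e^{-K/2}$ in total. Hence
$$\mathbb P(\mathcal A_{i+1})\le\Big(1-\frac1{2T^2}\Big)\mathbb P(\mathcal A_i)+nd\,e^{-K/2}.$$
For $i=2KT^2+1$ this gives $\mathbb P(\mathcal A_i)\le e^{-K}+2T^2nd\,e^{-K/2}$.

If no layer is crowded and $\mathcal A_i$ fails, then at most $2KT^2(T+2)$ layers are excited. In that case $|\omega|\le1000K^2T^3$. By Proposition 2, the probability of $\mathcal R$ together with a crowded layer is at most $Cnd\,e^{-c\sqrt K}$. This proves (13).

By (2), $\mathbb E|E-E^{\le k}|^2=\mathbb P(|\omega|>k,\mathcal R)$. Since $1000K^2T^3\le CK^{146}$, we can take $K$ of order $k^{1/146}$. Bounded values of $k$ are covered by enlarging $C$. Theorem 2 follows. ∎

*Proof of Corollary 1.* The map $A_g$ does not increase the weight of a Pauli string, and $\mathrm{Ad}_GQ_g$ increases it by at most one. So each $H_\omega$ with $|\omega|\le k$ can be computed in time $n^{O(k)}$, together with its derivatives. There are $n^{O(k)}$ such sets. As in (3), the mean squared error of a derivative is at most four times that of the cost. Take $k=O(\log^{300}(n/\varepsilon))$. ∎

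## IV. Proof of Theorem 1

Constants may now depend on $H$. Only the causal cone of $H$ matters, so we may shrink the ring and assume $n\le2d+r+4$. Given $A\ge3$, Theorem 2 provides $k\le C(\log2d)^{300}$ such that
$$\mathbb P(|\omega|>k,\mathcal R)\le d^{-A}/n. \tag{14}$$
Let $f(x)=\langle x|H|x\rangle$.

### A. The upper bound

Let $a(t)$ be the probability that the first excited layer is $t$. We claim that $a(t)\le Ct^{-3/2}$.

Take $t\ge4$ and $m=\lfloor t/2\rfloor$. By (5), $a(t)=\langle O_0,M^{t-2}(1-M)O_0\rangle$. This does not change if a multiple of $\sqrt\mu$ is subtracted from $O_0$. Hence
$$a(t)\le\frac Ct\operatorname{Var}_\mu(P_mf).$$
The function $P_mf$ is the mean of $f$ evaluated on the bits at the endpoints of $r$ random walks. Flipping the bit $x_y$ changes it by at most $2u_y$, where $u_y$ is the probability that one of these walks ends at $y$. We have $\sum_yu_y=r$, and $u_y\le Cm^{-1/2}$ because $m\le n^2$. The Efron–Stein inequality [18] gives $\operatorname{Var}_\mu(P_mf)\le Cm^{-1/2}$, which proves the claim.

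Next, condition on a history that ends with an excited layer $t$. Suppose that at most $k$ of the layers $t,\dots,t+u$ are excited. Then one of the first $k$ excited layers from $t$ onward is followed by at least $(u+1)/k-1$ quiet layers. By Proposition 1, this has conditional probability at most
$$Ck^{5/2}(u+1)^{-3/2}.$$

Apply this estimate from the first excited layer to layer $s$, and again from layer $s$ to layer $d$. We get
$$\mathbb P(N_s\ge1,\ |\omega|\le k)\le Ck^5\,\bar s^{\,-3/2}\sum_{t=1}^st^{-3/2}(s-t+1)^{-3/2}\le Ck^5(s\bar s)^{-3/2}.$$
By (3) and (14), $\mathcal V_s\le Ck^6(s\bar s)^{-3/2}+4d^{-A}$. This proves part 1.

### B. The lower bound

Let $g$ lie in layer $s$. Assume that $s\ge2$ or that $H$ is diagonal. Averaging over the layers before $s$ turns $H$ into the diagonal operator $P_{s-1}f$.

For a diagonal operator $f'$, the diagonal part of $G^\dagger f'G$ is $f'+w\,(W_g-1)f'$, where $w=|\langle01|G|10\rangle|^2$. Averaging over all blocks except $g$ therefore gives
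$$\mathbb E[\partial_gE\mid x,G_A,G_B,\theta]=(\partial_\theta w)\,b_g(x),\qquad b_g=P_{\bar s-1}\,(W_g-1)\Big(\prod_{g'\ne g}A_{g'}\Big)P_{s-1}f .$$
The product runs over layer $s$, and $P_{\bar s-1}$ refers to the layers $s+1,\dots,d$.

On the Bloch sphere of $V_1$, $\partial_\theta w$ is, up to sign, the triple product of a fixed unit vector and two independent uniform unit vectors. Its mean square is $2/9$. So, for every input,
$$\operatorname{Var}(\partial_gE\mid x)\ge\tfrac29\,b_g(x)^2. \tag{15}$$

Put $z_y=(x_y-q)/\sqrt{q(1-q)}$. Products of distinct $z_y$ form an orthonormal basis of $L^2(\mu)$, and swaps preserve their degree. Keeping only degree one can only decrease $\mathbb Eb_g^2$.

Let $f_1=\sum_y\gamma_yz_y$ be the degree-one part of $f$. The hypothesis of part 2 says that $\sum_y\gamma_y\ne0$. Write $P_{s-1}f_1=\sum_y\varphi_yz_y$, and let $g$ sit on the qubits $i,j$. Then
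$$\mathbb Eb_g^2\ge(\varphi_i-\varphi_j)^2\,\|P_{\bar s-1}(z_i-z_j)\|^2 . \tag{16}$$

In degree one, the operator $M$ of (5) is the lazy random walk on the $n/2$ bonds of a layer. Its eigenvalues are $\cos^2(\kappa/2)$, where $\kappa$ runs over the multiples of $4\pi/n$ modulo $2\pi$. Put
$$\Gamma(m)=\frac2n\sum_\kappa\sin^2\frac\kappa2\,\cos^{2m}\frac\kappa2 .$$
Then $\Gamma(m)\ge c(m+1)^{-3/2}$ for $0\le m\le n^2$. For large $m$, keep the modes with $1\le\kappa\sqrt m\le20$, of which there are at least $cn/\sqrt m$. For bounded $m$, keep those in $[\pi/3,2\pi/3]$.

The last factor of (16) equals $2\Gamma(\bar s-2)$ for $\bar s\ge2$, and $2$ for $\bar s=1$. For $s\ge2$, the sum of the first factor over the layer is
$$2\big(\|P_{s-1}f_1\|^2-\|P_sf_1\|^2\big)=\frac2n\sum_\kappa|\hat\gamma(\kappa)|^2\sin^2\frac\kappa2\,\cos^{2(s-2)}\frac\kappa2 .$$
Here $\hat\gamma(\kappa)=\sum_y\gamma_ye^{i\kappa\nu(y)}$, and $\nu(y)$ is the index of the bond of layer 1 that contains $y$.

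The function $\hat\gamma$ is a fixed trigonometric polynomial with $\hat\gamma(0)\ne0$. So the same choice of modes bounds the sum below by $cs^{-3/2}$ for $s\ge s_0$. For $H=Z_j$ the modulus of $\hat\gamma$ is constant, and the case $s=1$ follows directly from (16). This proves part 2.

### C. The diffusive cone

Let $\mu_1$ be the one-qubit marginal of $\mu$. Use the orthonormal product basis of $\mathcal K$ built from $\sqrt{\mu_1}$, $z\sqrt{\mu_1}$, $|0\rangle\langle1|$ and $|1\rangle\langle0|$. The *support* of a basis vector is the set of sites whose factor is not $\sqrt{\mu_1}$.

A single layer moves the support by at most one site. Each excited block increases its size by at most one, and the other blocks do not increase it. The projection $Q_g$ annihilates every vector whose support misses $g$.

Fix $\omega\ni g$ with $|\omega|\le k$, so that all supports have size at most $r+k$. A stretch of at most $s$ quiet layers acts as a doubly substochastic matrix in this basis, moving each support site by a random walk. Consider the part of this matrix that takes supports from a given interval to outside its $D$-neighborhood. By Hoeffding's inequality and the Schur test, that part has squared norm at most $2(r+k)e^{-(D-1)^2/2s}$.

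At most $k$ quiet stretches precede layer $s$. Suppose that $g$ is farther than $k(D+1)$ from the support of $H$. Then $O_\omega$ is a sum of at most $k$ terms, each containing one such part, and all the other factors are contractions. So
$$\mathbb P(\omega)\le2k^2(r+k)\,e^{-(D-1)^2/2s}.$$
There are at most $(nd+1)^k$ such sets. With $D=1+\lceil Ck\sqrt s\,\log2d\rceil$ their total weight is at most $d^{-A}$. Together with (3) and (14), this proves part 3. ∎

*Remark (other inputs).* The bound (15) holds for each fixed input. Let $n$ be large compared with $d$, and let $x$ fill one half of the ring, as a Hartree–Fock state does. Take $H=Z_j$ with $j$ next to the boundary of the filled region. For the block of layer 1 that contains $j$, the local limit theorem gives $|b_g(x)|\ge c/\sqrt d$. Its gradient variance is then at least $c/d$. So this input also avoids the plateau, and part 1 cannot hold for every input.

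*Remark (other blocks).* The derivation of (15) for diagonal $H$ uses only that the averaged block symmetrizes diagonal operators and states. This is true of the two-parameter block of Ref. [4] examined in Ref. [3]. For that block $w=\sin^2\theta_1$, and (15) holds for the angle $\theta_1$ with $1/2$ in place of $2/9$. Our upper bounds use the controlled-$Z$ gate in $\mathbb G$, and we do not claim them for that block.

## V. Conclusions and future work

One conservation law changes the decay of the gradient from exponential to algebraic. The size of a derivative is set by diffusion rather than by the causal cone. The first and last layers carry a variance of about $d^{-3/2}$, and the middle layers about $d^{-3}$.

The same structure makes the randomly initialized circuit classically tractable, in quasi-polynomial time. This agrees with the proposed link between the absence of barren plateaus and classical simulability [24], now at depths where the causal cone is the whole system. The results concern random parameters and say nothing about the points reached by training.

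Several questions remain. We expect that the logarithmic factors in Theorem 1 can be removed. Our upper bounds hold on average over the input, and hence for most inputs; a prescribed input would require estimates for the exclusion process far from equilibrium. Finally, Step 2 of Lemma 2 uses that a region of radius $T$ with few excitations has entropy $o(T)$. This estimate is special to one dimension, so lattices of higher dimension need a new idea.

## References

1. J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, Nat. Commun. **9**, 4812 (2018).
2. M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, Nat. Commun. **12**, 1791 (2021).
3. A. V. Uvarov and J. D. Biamonte, "On barren plateaus and cost function locality in variational quantum algorithms," arXiv:2011.10530.
4. P. K. Barkoutsos et al., Phys. Rev. A **98**, 022322 (2018).
5. J. Napp, "Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze," arXiv:2203.06174.
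6. H.-K. Zhang, S. Liu and S.-X. Zhang, "Absence of barren plateaus in finite local-depth circuits with long-range entanglement," arXiv:2311.01393.
7. A. Letcher, S. Woerner and C. Zoufal, "Tight and efficient gradient bounds for parameterized quantum circuits," arXiv:2309.12681.
8. E. Fontana et al., "The adjoint is all you need," arXiv:2309.07902.
9. M. Ragone et al., "A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits," arXiv:2309.09342.
10. L. Monbroussou et al., "Trainability and expressivity of Hamming-weight preserving quantum circuits for machine learning," arXiv:2309.15547.
11. S. N. Hearth, M. O. Flynn, A. Chandran and C. R. Laumann, "Unitary k-designs from random number-conserving quantum circuits," arXiv:2306.01035.
12. T. Yada, "Optimal scaling of unitary design formation in U(1)-symmetric random circuits," arXiv:2609.39458.
13. V. Khemani, A. Vishwanath and D. A. Huse, Phys. Rev. X **8**, 031057 (2018).
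14. T. Rakovszky, F. Pollmann and C. W. von Keyserlingk, Phys. Rev. X **8**, 031058 (2018).
15. C. W. von Keyserlingk, F. Pollmann and T. Rakovszky, Phys. Rev. B **105**, 245101 (2022).
16. P. Suchsland, B. Ware, V. D. Kurilovich, V. Smelyanskiy and K. Kechedzhi, "Local interference algorithms for observables in large random circuits," arXiv:2611.23207.
17. A. Angrisani et al., "Classically estimating observables of noiseless quantum circuits," arXiv:2409.01706.
18. B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981).
19. C. Garban, G. Pete and O. Schramm, Acta Math. **205**, 19 (2010).
20. M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan, Commun. Math. Phys. **118**, 31 (1988).
21. A. Anshu, I. Arad and T. Vidick, Phys. Rev. B **93**, 205142 (2016).
22. H.-Y. Huang, S. Chen and J. Preskill, PRX Quantum **4**, 040337 (2023).
23. R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).
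24. M. Cerezo et al., "Does provable absence of barren plateaus imply classical simulability?" arXiv:2312.09121.
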